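# Mixing Time of Ising Glauber Dynamics on Convergent Dense Graph Sequences Through the Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let graphs $G_n$ converge to a nonzero graphon $W$. Acharyya and Štefankovič proved that Glauber dynamics for the zero-field ferromagnetic Ising model on $G_n$ mixes in $O(n\log n)$ steps if $\beta\lambda_1(W)<1$ and in $e^{\Omega(n)}$ steps if $\beta\lambda_1(W)>1$. They also showed that $W$ does not decide the critical case. We show that one number does decide it, namely $\delta_n=\beta\lambda_1(G_n)/n-1$. There is cutoff at $\frac{n}{2|\delta_n|}\log(n\delta_n^2)$ if $\sqrt n\delta_n\to-\infty$. The mixing time is $\Theta(n^{3/2})$ if $\sqrt n\delta_n$ is bounded, and $\exp\Theta(\log n+n\delta_n^2)$ if $\sqrt n\delta_n\to\infty$. At low temperature we identify the exponential rate as a free energy barrier of $W$.

Suppose also that $\beta\lambda_2(W)<1$, as holds at criticality for every connected graphon. Then we find the mixing time up to a factor $1+o(1)$. It is given by a quartic diffusion if $\sqrt n\delta_n$ converges, and by an Eyring–Kramers formula if $\sqrt n\delta_n\to\infty$.

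**Keywords and phrases** Ising model, Glauber dynamics, graphons, critical window, metastability

## 1 Introduction

Glauber dynamics is the simplest Markov chain for sampling from the Ising model, and it slows down as the temperature crosses a critical value. On the complete graph this slowdown was described in detail in [19, 13], by projecting the chain onto the total magnetization. Block models have a similar projection [18, 24]. A general dense graph has no such symmetry.

For general dense graphs, Acharyya and Štefankovič [1] located the threshold in terms of the limit graphon. Their theorem leaves three questions. What happens at the threshold? What is the constant in front of $n\log n$ at high temperature? What is the exponent at low temperature? We answer these for every graph sequence with a nonzero limit. We assume no randomness, no regularity and no rate of convergence. Under a condition on the second eigenvalue we also find the leading constant at and below the critical temperature.

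Approximating the graph by a step graphon changes the energy by $o(n)$. This is enough for the low temperature exponent, but the critical window needs errors of order one or less. We therefore split off the top eigenvectors of the graph itself. This writes the Ising measure as a finite-dimensional mixture of rapidly mixing measures. The main step is to show that, from any starting configuration, the relative entropy quickly drops to the scale set by the mixing variable. This estimate replaces the couplings used on the complete graph.

## 2 Background

### 2.1 Ising Model

For a symmetric $n\times n$ matrix $M$ and $b\in\mathbb R^n$, define on $\{\pm1\}^n$
$$\nu_{M,b}(\sigma)\propto e^{\frac12\langle\sigma,M\sigma\rangle+\langle b,\sigma\rangle},\qquad Z(M)=\sum_\sigma e^{\frac12\langle\sigma,M\sigma\rangle}.$$
The diagonal of $M$ affects $Z(M)$ but not the measure. Let $G_n$ be a simple graph on $n$ vertices with adjacency matrix $A_n$. The Ising model at inverse temperature $\beta_n$ is $\mu=\nu_{J,0}$, where $J=\beta_nA_n/n$. We write $h=J\sigma$ for the vector of local fields, $\nu(f)$ for expectations and $|\cdot|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise.

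### 2.2 Glauber Dynamics

One step resamples the spin of a uniformly chosen vertex given all the others. Let $P$ be the transition matrix, and put
$$d(j)=\max_\sigma\|P^j(\sigma,\cdot)-\mu\|_{TV},\qquad \tau_{mix}(\varepsilon)=\min\{j:d(j)\le\varepsilon\}.$$
The operator $P$ is positive semidefinite. We also use the continuous-time chain $P_t=e^{t\mathcal L}$, where $\mathcal L=n(P-I)$. The smallest eigenvalues of $-\mathcal L$ are $0<\mathrm{gap}\le\mathrm{gap}_2$. By [20, Chapter 12], for $\varepsilon<1/2$,
$$d(j)\ge\tfrac12(1-\mathrm{gap}/n)^j,\qquad c_\varepsilon\, n/\mathrm{gap}\le\tau_{mix}(\varepsilon)\le C_\varepsilon\, n^2/\mathrm{gap}.\tag{1}$$

For an Ising measure $\nu$, put $\bar\sigma_i=\nu(\sigma_i\mid\sigma_{-i})$, $v_i=1-\bar\sigma_i^2$ and $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. Under $\mu$ we have $\bar\sigma_i=\tanh h_i$. In general,
$$\mathcal Lf=\sum_i(\bar\sigma_i-\sigma_i)\partial_if,\qquad \nu\big((\sigma_i-\bar\sigma_i)f\big)=\nu(v_i\partial_if).\tag{2}$$
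Let $\mathrm{Ent}_\nu f=\nu(f\log f)-\nu(f)\log\nu(f)$, and define
$$\mathcal D_\nu(f)=\sum_i\nu(\mathrm{Var}(f\mid\sigma_{-i}))=\sum_i\nu(v_i(\partial_if)^2),\qquad \mathcal I_\nu(f)=\sum_i\nu(\mathrm{Ent}(f\mid\sigma_{-i})).$$
Both are concave in $\nu$, because each is a minimum of linear functionals of $\nu$. Jensen's inequality gives $\mathcal I_\nu(f)\le-\nu(f\mathcal L\log f)$. We omit the subscript when $\nu=\mu$.

### 2.3 Graphons and Their Eigenvalues

A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. Let $T$ be its integral operator on $L^2[0,1]$. We list its positive eigenvalues as $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$, with multiplicity and padded with zeros. Negative eigenvalues play no role in our hypotheses. If $W$ is connected, then $\lambda_2(W)<\lambda_1(W)$ by the Perron–Frobenius theorem.

If $G_n\to W$ in cut distance, the vertices can be labeled so that the step graphons of $G_n$ converge to $W$ in cut norm [4]. We fix such labelings. For bounded kernels, cut norm convergence implies operator norm convergence. Hence $\lambda_a(A_n)/n\to\lambda_a(W)$ for each $a$, and the spectral projections at nonzero eigenvalues converge.

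### 2.4 Free Energy and Its Barrier

Let
$$\Lambda(b)=\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$
For $m:[0,1]\to[-1,1]$ put
$$F(m)=-\frac\beta2\langle m,Tm\rangle+\int_0^1\Lambda(m(x))\,dx.$$
This is the free energy functional of [1], shifted so that $F(0)=0$. It attains its minimum, and $\frac1n\log(2^{-n}Z(J))\to-\min F$ [1, Lemma 11 and Proposition 4]. Let $\widehat F(m,m')$ be the infimum, over $L^2$-continuous paths from $m$ to $m'$, of the maximum of $F$ on the path. The *barrier* is
$$\Gamma(W,\beta)=\sup_{m,m'}\Big[\widehat F(m,m')-F(m)-F(m')+\min F\Big].\tag{3}$$

## 3 Main Results and Related Works

Throughout, $G_n\to W\ne0$ and $\beta_n\to\beta\in(0,\infty)$. A constant $\beta_n=\beta$ is allowed. Put
$$\delta_n=\beta_n\lambda_1(A_n)/n-1,\qquad\text{so that}\qquad\delta_n\to\beta\lambda_1(W)-1.$$

### 3.1 Results for Mixing Time

▶ **Theorem 1.** *For every such sequence the following hold.*

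1. *If $\sqrt n\delta_n\to-\infty$, then for every $\varepsilon\in(0,1)$,*
$$\tau_{mix}(\varepsilon)=\frac n{2|\delta_n|}\big(\log(n\delta_n^2)+O_\varepsilon(1)\big).$$
2. *If $\sqrt n\delta_n$ is bounded, then $\tau_{mix}(1/4)=\Theta(n^{3/2})$.*
3. *If $\sqrt n\delta_n\to\infty$, then $\log\tau_{mix}(1/4)=\Theta(\log n+n\delta_n^2)$.*
4. *In all cases, $\frac1n\log\tau_{mix}(1/4)\to\Gamma(W,\beta)$.*

In particular, the mixing time is polynomial if and only if $\delta_n\le O(\sqrt{\log n/n})$. If $\beta\lambda_1(W)<1$, it is asymptotic to $n\log n/(2-2\beta\lambda_1(W))$.

Suppose now that $\lambda_1(W)$ is simple, with unit eigenfunction $\varphi$, and put $\kappa=\int\varphi^4$. For $\theta\in\mathbb R$, let $Q_t$ be the semigroup of the diffusion
$$dz_t=\big(\theta z_t-\tfrac\kappa3z_t^3\big)\,dt+\sqrt2\,dB_t.$$
Its stationary law is $\pi(dz)\propto e^{\theta z^2/2-\kappa z^4/12}dz$. Put $D(t)=\sup_z\|Q_t(z,\cdot)-\pi\|_{TV}$.

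▶ **Theorem 2.** *Assume in addition that $\beta\lambda_2(W)<1$.*

1. *If $\sqrt n\delta_n\to\theta\in\mathbb R$, then $d(\lfloor tn^{3/2}\rfloor)\to D(t)$ for every $t>0$. Hence $\tau_{mix}(\varepsilon)\sim D^{-1}(\varepsilon)\,n^{3/2}$ for every $\varepsilon\in(0,1)$.*
2. *If $\sqrt n\delta_n\to\infty$, then for every $\varepsilon\in(0,1/2)$,*
$$\tau_{mix}(\varepsilon)\sim\frac{\pi n}{2\delta_n}\,\sqrt{|\det(I-J)|}\;\frac{Z(J)}{2^n}\,\log\frac1{2\varepsilon}.$$
*If also $\delta_n\to0$, this equals $\frac n{\delta_n}\exp\big((\frac3{4\kappa}+o(1))n\delta_n^2\big)$.*

We do not determine the leading constants in these two regimes when $\beta\lambda_2(W)\ge1$.

**Remark (the critical examples of [1]).** Take $\beta=2$ and $G_n\sim\mathcal G(n,\frac12\pm\frac1{\log n})$. With high probability $\delta_n\sim\pm2/\log n$. With the plus sign the mixing time is $\exp((3+o(1))n/\log^2n)$, where [1] gives the lower bound $e^{\Omega(\sqrt n)}$. With the minus sign it is $(\frac14+o(1))n\log^2n$. So the bound $O(n\log n)$ stated in [1, Section 9.1] needs one more logarithm, although that example does mix rapidly.

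### 3.2 Results for the Barrier

▶ **Theorem 3.** *For every graphon $W$ and every $\beta>0$:*

1. *$\Gamma(W,\beta)>0$ if and only if $\beta\lambda_1(W)>1$.*
2. *$\Gamma(W,\beta)=-\min F$ if $\beta\lambda_2(W)\le1$, and $\Gamma(W,\beta)<-\min F$ otherwise.*

Thus $\beta\lambda_2(W)=1$ is a second threshold. Beyond it the mixing time is exponentially smaller than the factor $2^{-n}Z(J)$ in Theorem 2.2.

### 3.3 Related Works

The closest results are Theorem 5 of [1] and the theorems of Ding, Lubetzky and Peres [13], which build on [19]. For the complete graph, [13] proves Theorem 1.1 and Theorem 1.2, and finds the order of the supercritical mixing time, including the constant $3/4$. Kim [18] and Yang [24] treat models with finitely many blocks at a fixed temperature. Yang obtains $\Theta(n^{3/2})$ at criticality for positive definite block interactions.

Rapid mixing under an eigenvalue condition goes back to Hayes [15]. Chen, Chen, Yin and Zhang [9] prove $\widetilde O(n^{3/2})$ mixing for positive semidefinite interactions of norm one, and [14] studies the corresponding window for approximate counting. Adjacency matrices can have large negative eigenvalues, so they need not fit that setting. Metastability with random couplings is studied in [12, 6, 7]. The quartic diffusion is the classical limit of critical mean-field dynamics; see [11].

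We borrow several tools. The Hubbard–Stratonovich decomposition is used as in Bauerschmidt and Bodineau [3]. Lemma 4 combines the Bochner method [5], in the two-spin form of Wang [23], with the localization argument of Chen and Eldan [10]. Its spectral gap bound is not new; [23] also reports a sharper one due to Guo and Zhang. We also use the critical depth of Holley and Stroock [17], Yau's relative entropy method [25], convexity in $m^2$ as in [8], and approximate eigenfunctions as in [16].

## 4 Organization

Section 5 sets up the decomposition of the Ising measure. Section 6 proves Theorem 3 and Theorem 1.4. Sections 7 and 8 prove the upper and lower bounds in the rest of Theorem 1, and Section 9 proves Theorem 2. The lemmas of Section 5 are proved in the Appendix.

From now on $n$ is large, and $c,C$ denote positive constants independent of $n$. We write
$$\delta=\delta_n,\qquad\lambda=1+\delta,\qquad\omega=\max(|\delta|,n^{-1/2}).$$
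Since $J$ has nonnegative entries, $\|J\|=\lambda$. Since $W\neq0$, we have $\lambda\ge c$.

## 5 Decomposing the Ising Measure on a Dense Graph

Call a symmetric matrix $M$ *$(B,\eta)$-admissible*, where $0<\eta\le1$, if $|M_{ij}|\le B/n$ and $M\preceq(1-\eta)I$. Its entries may have either sign.

▶ **Lemma 4.** *There is $C_0=C_0(B)$ such that the following hold whenever $M$ is $(B,\eta)$-admissible, $\eta\ge2C_0/n$, $b\in\mathbb R^n$ and $\nu=\nu_{M,b}$.*

1. *$\mathrm{Var}_\nu f\le\frac2\eta\mathcal D_\nu(f)$, and $\mathrm{Cov}_\nu(\sigma)\preceq((1-C_0/n)I-M)^{-1}$.*
2. *$\|\langle a,\sigma-\nu(\sigma)\rangle\|_{L^p(\nu)}\le C_p|a|/\sqrt\eta$ for all $a\in\mathbb R^n$ and $p<\infty$.*
3. *For $f\ge0$, $|\mathrm{Cov}_\nu(f,\sigma)|^2\le\frac4\eta\nu(f)\mathrm{Ent}_\nu f$ and $\mathrm{Ent}_\nu f\le e^{4B/\eta}\mathcal I_\nu(f)$.*

▶ **Lemma 5.** *If $M$ is $(B,\eta)$-admissible with $B$ fixed and $n\eta^2\to\infty$, then $Z(M)\sim2^n\det(I-M)^{-1/2}$.*

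Let $k\ge1$ be the least integer with $\beta\lambda_{k+1}(W)<1$. Let $\lambda=\lambda_1\ge\dots\ge\lambda_k\ge c$ be the top eigenvalues of $J$. Choose orthogonal eigenvectors $\phi=\phi^1,\dots,\phi^k$ of length $\sqrt n$. The eigenvalue equation gives $|\phi^a|_\infty\le\beta_n/\lambda_a\le C$. Let $\Phi$ be the $n\times k$ matrix with columns $\sqrt{\lambda_a}\phi^a$, and put
$$K=J-\Phi\Phi^{\mathsf T}/n.$$
Then $K\Phi=0$, and $K$ is $(B,\gamma)$-admissible for some constants $B$ and $\gamma$.

Let $\sigma\sim\mu$, and let $Y$ be $\Phi^{\mathsf T}\sigma/\sqrt n$ plus an independent standard Gaussian in $\mathbb R^k$. Given $Y=y$, the law of $\sigma$ is $\mu_y=\nu_{K,\Phi y/\sqrt n}$. The law $q$ of $Y$ has density proportional to $e^{-V}$, where
$$V(y)=\tfrac12|y|^2-\log\mu_0\big(e^{\langle\Phi y,\sigma\rangle/\sqrt n}\big),\qquad Z(J)=Z(K)(2\pi)^{-k/2}\int e^{-V}.\tag{4}$$
Write $\bar f(y)=\mu_y(f)$, so that $\nabla\bar f=\mathrm{Cov}_{\mu_y}(f,\Phi^{\mathsf T}\sigma/\sqrt n)$. Lemma 4 and the concavity of $\mathcal D_\nu$ and $\mathcal I_\nu$ give
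$$\int\big(\mathrm{Var}_{\mu_y}f+|\nabla\bar f|^2\big)dq\le C\mathcal D(f),\qquad\int\Big(\mathrm{Ent}_{\mu_y}f+\frac{|\nabla\bar f|^2}{\bar f}\Big)dq\le C\mathcal I(f).\tag{5}$$

We compare $V$ with a mean-field potential. For $m\in[-1,1]^n$ and $x\in\mathbb R^k$, let
$$F_n(m)=-\frac{\langle m,Jm\rangle}{2n}+\frac1n\sum_i\Lambda(m_i),\qquad U(x)=\min_m\Big[F_n(m)+\frac12\Big|x-\frac{\Phi^{\mathsf T}m}n\Big|^2\Big].\tag{6}$$
The bracket is strongly convex in $m$. Its minimizer $m(x)$ is the unique solution of $\operatorname{artanh}m=Km+\Phi x$. We have $U(0)=0$ and $\nabla U(x)=x-\Phi^{\mathsf T}m(x)/n$.

▶ **Lemma 6.**

1. *$-C\omega I\preceq\nabla^2V\preceq I$.*
2. *Uniformly in $x$, we have $\nabla V(\sqrt nx)=\sqrt n\nabla U(x)+O(n^{-1/2})$, and hence $V(\sqrt nx)=nU(x)+O(|x|)$. Also $|K\mu_{\sqrt nx}(\sigma)|_\infty\le C(|x|^3+1/n)$.*
3. *For bounded $x$, $\partial U/\partial x_1=-\delta x_1+O(|x|^3)$. If $k=1$, then $U'(x)=-\delta x+\frac13\kappa_n\lambda^2x^3+O(|x|^5)$, where $\kappa_n=\frac1n\sum_i\phi_i^4$.*

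If $\lambda_1(W)$ is simple, then $\kappa_n\to\kappa$, because $\phi$ is bounded and converges in $L^2$ up to sign.

▶ **Lemma 7.** *Let $k=1$ and $\delta\ge n^{-1/2}$. There is $y_*\asymp\sqrt{n\delta}$ such that*
$$V(z)-V(y)\ge c\delta(z-y)^2-C$$
*whenever $z\ge0$ and $y$ lies between $y_*$ and $z$.*

Finally, let $S=\langle\phi,\sigma\rangle/\sqrt n$. Spin $i$ flips at rate $(1-\sigma_i\tanh h_i)/2$, so Taylor's formula gives
$$\mathcal L\Psi(S)=\Psi'(S)(\delta S+R_1)+\Psi''(S)(1-R_2)+O\Big(n^{-1/2}\sup_{|s-S|\le C/\sqrt n}|\Psi'''(s)|\Big),\tag{7}$$
where
$$R_1=n^{-1/2}\langle\phi,\tanh h-h\rangle,\qquad R_2=\frac1n\sum_i\phi_i^2\sigma_i\tanh h_i.$$

## 6 Free Energy Barrier

In this section $\|\cdot\|$ is the norm of $L^2[0,1]$. Since $F(|m|)\le F(m)$, there is a minimizer $m_*\ge0$. It satisfies $m_*=\tanh(\beta Tm_*)$.

The map $u\mapsto F(\sqrt u)-\frac1{12}\|u\|^2$ is convex. This follows from the series for $\Lambda$ and the concavity of $(s,t)\mapsto\sqrt{st}$. Also $F(m)-F(|m|)=2\beta\langle m^+,Tm^-\rangle$, where $m^\pm$ are the positive and negative parts. Therefore
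$$F(m)-\min F\ge\tfrac1{12}\|m^2-m_*^2\|^2+2\beta\langle m^+,Tm^-\rangle.\tag{8}$$
The same argument applies to $F_n$.

**Proof of Theorem 3.** For $s\in[0,1]$ we have $F(sm)\le s^2F(m)$. The path through $0$ therefore gives
$$\widehat F(m,m')\le\max(F(m),F(m'),0).\tag{9}$$
Hence $0\le\Gamma\le-\min F$. Put $F_0(m)=\frac12\|m\|^2-\frac\beta2\langle m,Tm\rangle$, and note that $F_0\le F\le F_0+\|m\|_\infty^4$.

*Part 1.* If $\beta\lambda_1(W)\le1$, then $F\ge0$ and $\Gamma=0$. Otherwise $F$ is negative at small multiples of a top eigenfunction, so $m_*\ne0$. Choose $r\in(0,\|m_*\|)$ so small that every set $E\subset\{m_*>0\}$ with $\|m_*1_E\|\le2r$ has measure at most $1/(2\beta)$.

Suppose that $\Gamma=0$. Then $\widehat F(m_*,-m_*)=\min F$, so there are $m_j$ with $\|m_j^-\|=r$ and $F(m_j)\to\min F$. By (8), $|m_j|\to m_*$ and $\langle m_j^+,Tm_j^-\rangle\to0$. Thus $u_j=m_*1_{\{m_j<0\}}$ satisfies $\|u_j\|\to r$ and $\langle m_*-u_j,Tu_j\rangle\to0$. On the other hand $\beta Tm_*\ge m_*$, so for large $j$
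$$\beta\langle m_*-u_j,Tu_j\rangle\ge\|u_j\|^2-\beta\|u_j\|_1^2\ge\tfrac12\|u_j\|^2.$$
This is a contradiction.

*Part 2.* If $\beta\lambda_2(W)\le1$, then $F\ge F_0\ge0$ on the hyperplane orthogonal to a top eigenfunction. Every path from $m_*$ to $-m_*$ meets this hyperplane, so $\Gamma\ge-\min F$.

Now let $\beta\lambda_2(W)>1$ and put $c_0=-\frac12\min F$. Let $E$ be the span of the eigenfunctions with eigenvalue above $1/\beta$. It consists of bounded functions, and $2\le\dim E<\infty$. The form $F_0$ is negative definite on $E$ and nonnegative on $E^\perp$.

Given $m$ with $F(m)\le-c_0$, move it linearly to its projection on $E$, and then radially to the connected ellipsoid $E\cap\{F_0=-c_0\}$. In this way any two such points $m,m'$ are joined by a path on which $F_0\le-c_0$ and $\|\cdot\|_\infty\le C$. Multiply this path by a small constant $s$, and join its ends to $m$ and $m'$ along rays. This gives $\widehat F(m,m')\le-c_0s^2/2$. For all other pairs, (9) bounds the bracket in (3) by $c_0$. Hence $\Gamma<2c_0$. ◀

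**Proof of Theorem 1.4.** Let $\mathcal P(\nu)$ be the best constant in $\mathrm{Var}_\nu f\le\mathcal P(\nu)\sum_i\nu((\partial_if)^2)$. The local fields are bounded, so by (1) it suffices to prove $\frac1n\log\mathcal P(\mu)\to\Gamma$.

*Reduction to a step graphon.* Fix $\epsilon>0$ and a step graphon $W'$ with $r$ equal steps such that $\|W-W'\|_1\le\epsilon$. Its functional $F'$ and its barrier $\Gamma'$ are within $C\epsilon$ of $F$ and $\Gamma$.

Averaging $m$ over the steps does not increase $F'$, and $F'\le F'(m)$ along the segment from $m$ to its average. Averaging also maps paths to paths. So $\Gamma'$ may be computed over step functions, that is, on the cube $[-1,1]^r$.

Split the vertices into $r$ consecutive blocks of nearly equal size. Let $x(\sigma)\in[-1,1]^r$ be the vector of block averages, viewed also as a step function. Let $\mu'(\sigma)\propto\exp(\frac{\beta n}2\langle x,T_{W'}x\rangle)$. Cut norm convergence gives $|\log(\mu/\mu')|\le C\epsilon n$. Hence $|\log\mathcal P(\mu)-\log\mathcal P(\mu')|\le C\epsilon n$.

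*The block model.* The law $p$ of $x(\sigma)$ under $\mu'$ lives on a grid of polynomial size. Its values at adjacent points differ by a factor at most $Cn$. By Stirling's formula, $p(x)=e^{-n(F'(x)-\min F')+o(n)}$ uniformly. Let $b(x,x')$ be the maximum, over grid paths from $x$ to $x'$, of the minimum of $p$ on the path. Put
$$L=\max_{x,x'}\frac{p(x)p(x')}{b(x,x')}.$$
Uniform continuity of $F'$ gives $\frac1n\log L\to\Gamma'$. We show that $\mathcal P(\mu')$ and $L$ agree up to polynomial factors.

For the upper bound, let $\Delta=\sum_i\mu'((\partial_if)^2)$. Given $x$, the measure $\mu'$ is uniform on a product of slices. There, exchanges of two spins have polynomial relaxation time, and each exchange consists of two flips. Thus $\mu'(\mathrm{Var}(f\mid x))\le n^{O(1)}\Delta$.

Flipping a random spin of the appropriate sign and block couples the uniform measures on adjacent fibers. So $\tilde f(x)=\mu'(f\mid x)$ satisfies $p(x)(\tilde f(x)-\tilde f(x'))^2\le4\Delta$ for adjacent $x,x'$. Summing along optimal paths gives $\mathrm{Var}_p\tilde f\le n^{O(1)}L\Delta$. Since $L\ge\max p\ge n^{-O(1)}$, the upper bound follows.

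For the lower bound, take a pair $x,x'$ attaining $L$. If $b(x,x')=\min(p(x),p(x'))$, then $L\le1\le\mathcal P(\mu')$. Otherwise let $f$ be the indicator of the component of $x$ in $\{p>b(x,x')\}$. This component does not contain $x'$. Hence $\mathrm{Var}f\ge p(x)p(x')$, while $\Delta\le n^{O(1)}b(x,x')$.

Letting $\epsilon\to0$ completes the proof. ◀

## 7 Upper Bounds for the Mixing Time

### 7.1 Decay of Relative Entropy

Let $N=|h|^2$. We have $\mathcal Lh=-h+J\tanh h$, and a flip moves $h$ by at most $2\beta_n/\sqrt n$. Since $|h_i|\le\beta_n$, we also have $|\tanh h|^2\le N-c\sum_ih_i^4\le N-cN^2/n$. Therefore
$$\mathcal LN\le-2N+\lambda(N+|\tanh h|^2)+C\le2\delta N-cN^2/n+C.\tag{10}$$
By Jensen's inequality, $u(t)=\mathbb EN(t)$ satisfies $u'\le-cu^2/n$ as long as $u\ge Cn\omega$. So from any start, in continuous time,
$$u(t)\le Cn(\omega+1/t),\qquad\text{and}\qquad u(t+s)\le u(t)e^{-2\omega s}+C/\omega\quad\text{if }\delta=-\omega.\tag{11}$$

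Fix a starting configuration $\sigma$. Let $f_t$ be the density of $P_t(\sigma,\cdot)$ with respect to $\mu$, and let $H(t)=\mathrm{Ent}_\mu f_t$. The function $H$ is nonincreasing and at most $Cn$.

▶ **Lemma 8.** *Uniformly in the starting configuration:*

1. *$H(t)\le Cn/t^2$ for $0<t\le1/\omega$.*
2. *If $\delta=-\omega$, then $H(t)\le C(1+n\omega^2e^{-2\omega t})$ for $t\ge1/\omega$.*

**Proof.** We use the HWI inequality [22]. It says that if $\nabla^2V\succeq-aI$ and $g$ is a probability density with respect to $q$, then
$$\mathrm{Ent}_qg\le\mathcal W\Big(\int\frac{|\nabla g|^2}g\,dq\Big)^{1/2}+\frac a2\mathcal W^2,$$
where $\mathcal W$ is the quadratic Wasserstein distance between $gq$ and $q$.

Let $w(t)=1+\sup_{t'\ge t}u(t')$. This is at least $1+\mu(N)$. The measure $\bar f_tq$ is the law of $Y$ when $\sigma\sim f_t\mu$, and $|\Phi^{\mathsf T}\sigma|^2/n\le CN$. So $\mathcal W^2\le Cw(t)$ for $g=\bar f_t$. We have $H(t)=\int\mathrm{Ent}_{\mu_y}f_t\,dq+\mathrm{Ent}_q\bar f_t$, so (5) and Lemma 6.1 give
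$$H(t)\le C\mathcal I(f_t)+C\sqrt{w(t)\mathcal I(f_t)}+C\omega w(t).$$
Since $H'\le-\mathcal I(f_t)$, some $t'\in[t,t+s]$ has $\mathcal I(f_{t'})\le H(t)/s$. Apply the last display at $t'$. For a large enough constant $s_0$ we obtain
$$H(t+s)\le\tfrac1{10}H(t)+Cw(t)/s\qquad\text{for }s_0\le s\le1/\omega.\tag{12}$$

Taking $s=t$ and using (11) gives $H(2t)\le\frac1{10}H(t)+Cn/t^2$. Part 1 is trivial for $t\le2s_0$, and it follows for larger $t$ by induction.

For part 2, first let $\omega\le1/s_0$. Taking $s=1/\omega$ gives, for integers $j\ge1$,
$$H\big((j+1)/\omega\big)\le\tfrac1{10}H(j/\omega)+C(1+n\omega^2e^{-2j}).$$
Since $\frac1{10}<e^{-2}$, the claim follows from part 1 and monotonicity.

Now let $\omega>1/s_0$. Let $p_t$ be the law at time $t$, let $H_0(t)$ be its relative entropy with respect to the uniform measure, and let $b_i=p_t(\sigma_i\mid\sigma_{-i})$ be the conditional mean of $\sigma_i$. By (2) and tensorization of entropy,
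$$H_0'=-\sum_ip_t\big((b_i-\tanh h_i)\Lambda'(b_i)\big),\qquad H_0\le\sum_ip_t(\Lambda(b_i)).$$
For $|a|,|b|<1$ and $\epsilon\in(0,1)$ we have
$$(b-a)\Lambda'(b)\ge(2-\epsilon)\Lambda(b)-C_\epsilon a^2.$$
Indeed, if $|a|\le\epsilon|b|/2$, this follows from $b\Lambda'(b)\ge2\Lambda(b)$. Otherwise it follows from $(b-a)\Lambda'(b)\ge\Lambda(b)-\Lambda(a)$ and $\Lambda(x)\le x^2$.

Thus $H_0'\le-(2-\epsilon)H_0+C_\epsilon u(t)$. Since $\omega=1-\lambda\le1-c$, we can choose $\epsilon$ with $2-\epsilon\ge2\omega+c$. Then (11) gives $H_0(t)\le C(1+ne^{-2\omega t})$. Finally, the entropy inequality applied to $-\frac12\langle\sigma,J\sigma\rangle$ gives
$$H\le2H_0+\log\big(4^{-n}Z(J)Z(-J)\big).$$
The last term is bounded by Lemma 5, because $\operatorname{tr}J=0$, $\operatorname{tr}J^2\le C$ and $\|J\|\le1-1/s_0$. ◀

The next lemma transfers these bounds to discrete time.

▶ **Lemma 9.** *Let $j\ge nt$ and $\zeta\in(0,1)$. The density of $P^j(\sigma,\cdot)$ can be written as $f'+f''$ with $f',f''\ge0$, $\mu(f'')\le\zeta$ and $f'\le e^{C(1+H(t))/\zeta}$. The same holds for $f_t$.*

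**Proof.** For $f_t$, use $\mu(f_t1_{\{f_t>L\}})\le(1+H(t))/\log L$. It now suffices to show that $P^j\le CP_{j/n}$ entrywise.

The holding probabilities are at least some constant $\alpha>0$. So $P=\alpha I+(1-\alpha)\tilde P$ with $\tilde P$ stochastic. The coefficient of $\tilde P^i$ in $P^j$, divided by its coefficient in $P_{j/n}$, is
$$\frac{\Pr[\mathrm{Poi}(\alpha j)=j-i]}{\Pr[\mathrm{Poi}(j)=j]}\le C.\qquad◀$$

### 7.2 High Temperature

Let $\delta=-\omega$ and $t=(2+\log n\omega^2)/(2\omega)$. Then $H(t)\le C$ by Lemma 8, and $\mathrm{gap}\ge\omega/2$ by Lemma 4. So Lemma 9 gives
$$d(\lceil nt\rceil+j)\le\zeta+e^{C/\zeta}e^{-\omega j/(2n)}.\tag{13}$$
This is the upper bound in Theorem 1.1. The same bound holds in continuous time.

### 7.3 Inside and Above the Critical Window

Suppose that $\delta\to0$. We prove
$$\tau_{mix}(1/4)\le\frac n\omega e^{Cn\omega^2}.\tag{14}$$
Let $J'=(1-\omega)J/\lambda$. By (13), the continuous-time dynamics for $J'$ is within $1/8$ of its equilibrium at time $t_1=Cn\omega$, from every start.

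Run the dynamics for $J$ for time $1/\omega$, and then the dynamics for $J'$ for time $t_1$. Let $p'_\sigma$ be the resulting law from the start $\sigma$, and let $p_\sigma=P_{1/\omega+t_1}(\sigma,\cdot)$. The two flip rates at vertex $i$ are bounded below and differ by at most $C\omega|h_i|$. The formula for the relative entropy of two jump processes, with (11), gives
$$\mathrm{KL}(p'_\sigma\,\|\,p_\sigma)\le C\omega^2\int_0^{t_1}\big(n\omega e^{-2\omega s}+1/\omega\big)ds\le Cn\omega^2.$$

For any set $E$ and any starts $\sigma,\sigma'$, we have $p'_\sigma(E)+p'_{\sigma'}(E^c)\ge3/4$. Apply the inequality $p'(E)\log(1/p(E))\le\mathrm{KL}(p'\|p)+\log2$ to the larger term. It follows that $p_\sigma(E)+p_{\sigma'}(E^c)\ge e^{-Cn\omega^2}$. Thus $\|p_\sigma-p_{\sigma'}\|_{TV}\le1-e^{-Cn\omega^2}$.

Since $n\omega^2\ge1$, this gives $\mathrm{gap}\ge\omega e^{-Cn\omega^2}$ with a larger $C$. Lemmas 8.1 and 9 at $t=1/\omega$ now yield (14).

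This proves the upper bounds in Theorem 1.2, and in Theorem 1.3 when $\delta\to0$. If $\delta$ has a positive limit, both bounds in Theorem 1.3 follow from Theorem 1.4 and Theorem 3.1.

## 8 Lower Bounds for the Mixing Time

### 8.1 High Temperature

Let $\delta=-\omega$ and $n\omega^2\to\infty$. Fix a small $a>0$ and a large $A$; the constants below depend on neither. Start the continuous-time chain from independent spins with means $a\sqrt\omega\phi_i$, and put
$$\rho(t)=a\sqrt\omega e^{-\omega t}+(n\omega)^{-1/2}.$$

We claim that $\|h_i(t)\|_4\le C\rho(t)$. At $t=0$ this holds by independence, and then (11) gives $\mathbb EN(t)\le Cn\rho(t)^2$. Flipping spin $j$ changes $N$ by $-4\sigma_j(Jh)_j+O(1/n)$. So (10) gives $\mathcal LN^2\le-4\omega N^2+C(N+1)$, and hence $\mathbb EN(t)^2\le Cn^2\rho(t)^4$. Next,
$$h_i(t)=e^{-t}h_i(0)+\int_0^te^{s-t}(J\tanh h(s))_i\,ds+\int_0^te^{s-t}d\mathcal M_i(s),$$
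where the martingale $\mathcal M_i$ has jumps of size $O(1/n)$ at total rate at most $n$. The last term has $L^4$ norm $O(n^{-1/2})$ by Burkholder's inequality. In the middle term, use $|(J\tanh h)_i|\le\beta_n\sqrt{N/n}$ and $1-\omega\ge c$. This proves the claim.

It follows that $\mathbb E|R_1(t)|\le C\sqrt n\rho(t)^3$. By (7), $\mathcal LS=-\omega S+R_1$. The martingale part of $S$ has predictable quadratic variation growing at rate at most $4$. Also $\mathbb E|S(0)-a\sqrt{n\omega}|\le1$. Variation of constants gives
$$\mathbb E\big|S(t)-a\sqrt{n\omega}e^{-\omega t}\big|\le Ca^3\sqrt{n\omega}e^{-\omega t}+C/\sqrt\omega.$$
At $t=(\frac12\log n\omega^2-A)/\omega$ this reads $\mathbb E|\sqrt\omega S(t)-ae^A|\le C(a^3e^A+1)$. By Lemma 4, $\mu(\omega S^2)\le2$. So the event $\{\sqrt\omega S\ge ae^A/2\}$ shows that the distance from $\mu$ at time $t$ is at least $1-Ca^2-C/(ae^A)$.

The chain has made at least $nt-n$ steps by time $t$, except with probability at most $t/n\to0$. Hence
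$$d(\lfloor nt\rfloor-n)\ge1-Ca^2-C/(ae^A)-o(1).$$
Choosing $a$ small and then $A$ large completes the proof of Theorem 1.1. ◀

### 8.2 Inside the Critical Window

Let $\sqrt n\delta$ be bounded. By (11), $\mathbb E|Y|^2\le C\sqrt n$. So $|Y|\le An^{1/4}$ with probability at least $1/2$, for some constant $A\ge1$. By Lemma 6, $|\partial V/\partial y_1|\le Cn^{-1/4}$ on the ball of radius $2An^{1/4}$. Shifting the first coordinate therefore gives
$$\Pr\big[|Y_1|\le\epsilon n^{1/4},\ |Y|\le An^{1/4}\big]\le C\epsilon.$$
Hence $\lambda\mu(S^2)+1=\mathbb EY_1^2\ge c\sqrt n$. Since $\mu(S)=0$ and $\mathcal D(S)\le1$, we get $\mathrm{gap}\le C/\sqrt n$. With (1), this completes the proof of Theorem 1.2. ◀

### 8.3 Above the Critical Window

Let $\delta\to0$ and $\sqrt n\delta\to\infty$. It suffices to prove the lower bound along a further subsequence of any subsequence. Since $\tau_{mix}(1/4)\ge cn$, we may assume that $n\delta^2/\log n\to\infty$. Write $\|m\|=|m|/\sqrt n$. Here $k$ is the multiplicity of $\lambda_1(W)$, and $\lambda_1,\dots,\lambda_k\to1$.

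*Near-minimizers of $U$.* Testing a small multiple of $\sqrt\delta\phi$ shows that $\min U=\min F_n\le-c\delta^2$. Let $m^\perp$ be the part of $m$ orthogonal to the columns of $\Phi$. Then
$$F_n(m)\ge-\tfrac\delta2\|m\|^2+\tfrac\gamma2\|m^\perp\|^2+\tfrac1{12}\|m\|^4.$$
So $F_n(m)\le\min F_n+o(\delta^2)$ implies $\|m\|\asymp\sqrt\delta$ and $\|m^\perp\|=O(\delta)$. By (8) it also implies $\||m|-m_*\|=o(\sqrt\delta)$. Here $|m|$ is taken coordinatewise, and $m_*\ge0$ now minimizes $F_n$. Moreover, if $U(x)\le\min U+o(\delta^2)$, then (6) shows that $m(x)$ is such a near-minimizer and that $\|\Phi x-m(x)\|=o(\sqrt\delta)$.

Pass to a subsequence along which the columns of $\Phi$ converge in $L^2[0,1]$ to a basis $\varphi^1,\dots,\varphi^k$ of the top eigenspace $E$ of $T$, and $m_*/\sqrt\delta\to\psi\in E\setminus\{0\}$. If $U(x_n)\le\min U+o(\delta^2)$, then $x_n/\sqrt\delta$ is bounded and all its limit points lie in
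$$\mathcal Z=\Big\{z\in\mathbb R^k:\Big|\sum_az_a\varphi^a\Big|=\psi\text{ a.e.}\Big\}.$$

This set is finite. Indeed, $E$ is closed under absolute values, because $\langle|f|,T|f|\rangle\ge\langle f,Tf\rangle$. So the sets $O\subset\{\psi>0\}$ with $\psi1_O\in E$ form an algebra, which is finite because $\dim E=k$. Each point of $\mathcal Z$ corresponds to $\psi-2\psi1_O$ for one such set $O$.

*The bottleneck.* Since $0\notin\mathcal Z$, some unit vector $e$ is orthogonal to no point of $\mathcal Z$. Then $U\ge\min U+c\delta^2$ on the slab $\{|\langle e,x\rangle|\le2/\sqrt n\}$. By Lemma 6, $\int e^{-V}\ge e^{-\min V}\ge ce^{-n\min U}$, and so
$$\Pr\big[|\langle e,Y\rangle|\le2,\ |Y|\le C\sqrt n\big]\le Cn^{k/2}e^{-cn\delta^2}.$$
Let $\ell(\sigma)=\langle e,\Phi^{\mathsf T}\sigma\rangle/\sqrt n$. The Gaussian part of $Y$ has norm at most one with constant probability. Hence $\mu(|\ell|\le1)\le Cn^{k/2}e^{-cn\delta^2}$.

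The function $\operatorname{sgn}\ell$ has variance $1-o(1)$, and a flip can change it only when $|\ell|\le1$. Thus $\mathrm{gap}\le n^Ce^{-cn\delta^2}$. With (1), this completes the proof of Theorem 1.3. ◀

## 9 Exact Asymptotics at and Below the Critical Temperature

In this section $\beta\lambda_2(W)<1$, so $k=1$.

### 9.1 Proof of Theorem 2.1

The diffusion has a positive continuous transition density, and its cubic drift gives $\sup_z\mathbb E_zz_s^2<\infty$ for every $s>0$. It follows that $D$ is continuous on $(0,\infty)$ and that every $Q_s$ satisfies Doeblin's condition. Also $D>0$, since $Q_t$ is injective on $L^2(\pi)$. So $D$ decreases strictly from $1$ to $0$, and it suffices to prove the convergence of $d$.

**Equilibrium.** Put $X=n^{-1/4}S$. By Lemma 6, $V(n^{1/4}z)\to-\theta z^2/2+\kappa z^4/12$ locally uniformly. By (11), $n^{-1/4}Y$ is tight. So its density converges locally uniformly to that of $\pi$. Since $X-n^{-1/4}Y\to0$ in probability, $X$ converges in law to $\pi$.

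**Generator.** Let $\mathcal A\psi=\psi''+(\theta z-\kappa z^3/3)\psi'$. We have $h_i=\lambda n^{-1/4}X\phi_i+(K\sigma)_i$. Condition on $Y$ and apply Lemma 4.2 and Lemma 6.2. For fixed $A$ and $p$ this gives
$$\|(K\sigma)_i1_{\{|X|\le A\}}\|_p=O(n^{-1/2}).$$
So on $\{|X|\le A\}$, both $n^{1/4}R_1+\kappa X^3/3$ and $R_2$ tend to zero in $L^2(\mu)$. By (7),
$$\|\sqrt n\mathcal L\psi(X)-(\mathcal A\psi)(X)\|_2\to0\qquad\text{for }\psi\in C_c^\infty(\mathbb R).$$

**Semigroup.** The space $C_c^\infty$ is a core for $\mathcal A$ in $L^2(\pi)$ [2, Section 3.2]. Given a bounded continuous $g$, approximate it in $L^2(\pi)$ by $(1-\mathcal A)\psi$ with $\psi\in C_c^\infty$. Resolvents are contractions, so
$$\|(1-\sqrt n\mathcal L)^{-1}g(X)-((1-\mathcal A)^{-1}g)(X)\|_2\to0.$$
The resolvent of $\mathcal A$ preserves bounded continuous functions, so this extends to polynomials in the resolvents. The function $e^{-ts}$ is a uniform limit on $s\ge0$ of polynomials in $1/(1+s)$. Also $\|P^j-P_{j/n}\|_{2\to2}\le C/j$, since $P$ is positive semidefinite. Hence
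$$\|P^jg(X)-(Q_tg)(X)\|_2\to0\qquad\text{if }j/n^{3/2}\to t>0.\tag{15}$$

**Lower bound.** Let $g$ be a bounded continuous probability density with respect to $\pi$. Start the chain from the law proportional to $g(X)\mu$. By (15), $\liminf d(\lfloor tn^{3/2}\rfloor)\ge\frac12\|Q_tg-1\|_{L^1(\pi)}$. Letting $g\pi$ tend to point masses gives the lower bound $D(t)$.

**Upper bound.** Take worst-case starting configurations, and fix small $s,\zeta>0$. Apply Lemmas 8.1 and 9 after $j=\lceil sn^{3/2}\rceil$ steps. The part $f'$ is bounded by a constant $L=L(s,\zeta)$. By the spectral theorem, $f=P^jf'$ satisfies $\mathcal D(f)\le nL^2/j=O(n^{-1/2})$.

By (5), $\mathbb E(f(\sigma)-\bar f(Y))^2\to0$. Also by (5), the bounded functions $z\mapsto\bar f(n^{1/4}z)$ have derivatives bounded in $L^2$ on compact sets. Every subsequence therefore has a further subsequence along which they converge locally uniformly to a bounded continuous $g\ge0$. Along it, $\|f-g(X)\|_2\to0$ and $1-\zeta\le\pi(g)\le1$.

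Now apply (15) for the remaining time $t-2s$. This gives
$$\limsup d(\lfloor tn^{3/2}\rfloor)\le D(t-2s)+\zeta.$$
Let $s,\zeta\to0$. ◀

### 9.2 Proof of Theorem 2.2

**Only one small eigenvalue.** Muckenhoupt's inequality [21] states that
$$\int_{y_*}^\infty(g-g(y_*))^2e^{-V}\le4\sup_{y>y_*}\Big(\int_y^\infty e^{-V}\int_{y_*}^ye^V\Big)\int_{y_*}^\infty g'^2e^{-V},$$
and likewise on $[0,y_*]$. By Lemma 7, both suprema are at most $C/\delta$. Since $V$ is even, $q$ satisfies a Poincaré inequality with constant $C/\delta$ on each half-line.

If $\bar f$ has mean zero on both half-lines, then (5) gives $\mu(f^2)\le(C/\delta)\mathcal D(f)$. These are two linear conditions on $f$, so
$$\mathrm{gap}_2\ge c\delta.\tag{16}$$

**An approximate eigenfunction.** Let $\psi=\Psi(S)$, where
$$\Psi(s)=\sqrt{2\delta/\pi}\int_0^se^{-\delta u^2/2}du.$$
Then $|\psi|\le1$ and $\mu(\psi)=0$. Put $\hat J=J-2\delta\phi\phi^{\mathsf T}/n$ and $\hat\mu=\nu_{\hat J,0}$. For every function $g$,
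$$\mu(\Psi'(S)^2g)=\alpha\,\hat\mu(g),\qquad\text{where }\alpha=\frac{2\delta}\pi\frac{Z(\hat J)}{Z(J)}.$$
The matrix $\hat J$ is $(C,c\delta)$-admissible, and $\det(I-\hat J)=|\det(I-J)|=\delta\det(I-K)$. So Lemma 5 and (4) give
$$\frac{Z(J)}{Z(\hat J)}\sim\frac{Z(J)}{2^n}\sqrt{|\det(I-J)|}\sim\sqrt{\frac\delta{2\pi}}\int e^{-V}.\tag{17}$$
Lemma 7 with $z=0$ shows that $V\le-cn\delta^2+C$ on $[y_*/2,y_*]$. Hence
$$\alpha\le C\delta e^{-cn\delta^2}.\tag{18}$$
For fixed $A$, we have $\mu(|S|\le A/\sqrt\delta)\le e^{A^2}Z(\hat J)/Z(J)\to0$. Therefore $\mu(\psi^2)\to1$.

Under $\hat\mu$, Lemma 4.2 gives $\|S\|_p=O(\delta^{-1/2})$ and $\|h_i\|_p=O((n\delta)^{-1/2})$. Within distance $C/\sqrt n$ of $S$, the derivative $\Psi'$ changes by a factor $1+O(\delta(1+|S|)/\sqrt n)$, which is bounded because $|S|\le\sqrt n$. It follows that
$$\mathcal D(\psi)=\sum_i\mu(v_i(\partial_i\psi)^2)\sim\alpha.$$
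Since $\Psi''(s)=-\delta s\Psi'(s)$, the leading terms in (7) cancel:
$$\mathcal L\psi=\Psi'(S)\Big[R_1+\delta SR_2+O\big(\delta(1+\delta S^2)/\sqrt n\big)\Big].$$
The bracket has $L^2(\hat\mu)$ norm $O(n^{-1}\delta^{-3/2}+n^{-1/2})=o(\sqrt\delta)$. Thus $\mu((\mathcal L\psi)^2)=o(\delta\alpha)$.

Write $\psi=ae_1+\psi^\perp$, where $e_1$ is a unit eigenfunction for the eigenvalue $\mathrm{gap}$ and $\psi^\perp$ is orthogonal to $1$ and $e_1$. By (16) and (18),
$$\mathcal D(\psi^\perp)\le\frac{\mu((\mathcal L\psi)^2)}{\mathrm{gap}_2}=o(\alpha),\qquad\|\psi^\perp\|_2^2\le\frac{\mathcal D(\psi)}{\mathrm{gap}_2}\to0.$$
Hence $a^2\to1$ and $\mathrm{gap}\sim\alpha$.

**From the gap to the mixing time.** The lower bound $\tau_{mix}(\varepsilon)\ge(1-o(1))\frac n\alpha\log\frac1{2\varepsilon}$ follows from (1).

For the upper bound, fix $\zeta>0$ and apply Lemmas 8.1 and 9 after $j_0=\lceil n/\delta\rceil$ steps. Then $f'\le e^{Cn\delta^2/\zeta}$. Let $j_1=\lceil An^2\delta\rceil$, with $A=A(\zeta)$ large. By (16), uniformly for $j\ge j_1$,
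$$P^jf'=\mu(f')+b(1-\mathrm{gap}/n)^je_1+o(1)\quad\text{in }L^2(\mu),\qquad b=\mu(f'e_1).$$
By (18), $j_0+j_1=o(n/\alpha)$. Pair the last display with $\psi$ at $j=j_1$. Since $|\mu(\psi P^{j_1}f')|\le1$, we get $|b|\le1+o(1)$. Therefore
$$d(j_0+j)\le\zeta+\tfrac12e^{-j\,\mathrm{gap}/n}+o(1)\qquad\text{for }j\ge j_1.$$
As $\zeta$ is arbitrary, $\tau_{mix}(\varepsilon)\sim\frac n\alpha\log\frac1{2\varepsilon}$. By (17), this is the stated formula.

Finally, let $\delta\to0$. Lemma 6 gives $V(\sqrt{n\delta}z)=n\delta^2(-z^2/2+\kappa z^4/12+o(1))$ locally uniformly. The quartic has minimum $-3/(4\kappa)$. Lemma 7 gives $\sqrt\delta\int e^{-V}\le Ce^{-V(y_*)}$. So the logarithm of (17) is $(\frac3{4\kappa}+o(1))n\delta^2$. ◀

## 10 Appendix

### 10.1 Proof of Lemma 4

Put $D_if=(\sigma_i-\bar\sigma_i)\partial_if$ and $w_i=v_i\partial_if$. Then $\nu((\mathcal Lf)^2)=\mathcal D_\nu(f)+\sum_{i\ne j}\nu(D_if\,D_jf)$.

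*Two spins.* Condition on all spins but two, and call these $1$ and $2$. Their law is $\rho\propto e^{\epsilon\sigma_1\sigma_2+b_1'\sigma_1+b_2'\sigma_2}$, with $\epsilon=M_{12}$. Let $s=\operatorname{sech}^2b_1'\operatorname{sech}^2b_2'$. All probabilities and conditional probabilities of $\rho$ are within a factor $1+O(\epsilon)$ of their values at $\epsilon=0$, uniformly in $b'$. Hence
$$r(\sigma):=\rho(\sigma)|\sigma_1-\bar\sigma_1||\sigma_2-\bar\sigma_2|=\tfrac s4(1+O(\epsilon)),\qquad v_1v_2=s(1+O(\epsilon)).$$
By (2), $\sum_\sigma r\sigma_1\sigma_2=-\rho(v_1\partial_1\bar\sigma_2)=-\epsilon s(1+O(\epsilon))$. Write $\partial_1f=a_1+u\sigma_2$ and $\partial_2f=a_2+u\sigma_1$. Then
$$\rho(D_1f\,D_2f)=\sum_\sigma r(\sigma)\big(a_1a_2\sigma_1\sigma_2+ua_1\sigma_2+ua_2\sigma_1+u^2\big).$$
It follows that
$$\rho(D_1f\,D_2f)+\epsilon\rho(w_1w_2)=s\Big[u^2+O\big(|\epsilon u|(|u|+|a_1|+|a_2|)+\epsilon^2|a_1a_2|\big)\Big].$$
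Now use $|a_i|\le|\partial_if|+|u|$ and $s\le Cv_i$, and absorb the terms containing $u$ into $u^2$. For small $\epsilon$ the right side is at least $-C\epsilon^2\rho(v_1(\partial_1f)^2+v_2(\partial_2f)^2)$.

Sum over pairs, using $\sum_jM_{ij}^2\le B^2/n$ and $|M_{ii}|\le B/n$. This gives
$$\nu((\mathcal Lf)^2)\ge(1-C_0/n)\mathcal D_\nu(f)-\nu(\langle w,Mw\rangle).\tag{19}$$

*Part 1.* Since $\nu(|w|^2)\le\mathcal D_\nu(f)$, the right side of (19) is at least $\frac\eta2\mathcal D_\nu(f)$. Applying this to eigenfunctions gives the Poincaré inequality.

The right side is also at least $\nu(\langle w,Rw\rangle)$, where $R=(1-C_0/n)I-M$. Let $\ell=\langle a,\sigma\rangle$, and solve $-\mathcal Lf=\ell-\nu(\ell)$. Then
$$\mathrm{Var}\,\ell=\nu(\langle a,w\rangle)\le\langle a,R^{-1}a\rangle^{1/2}\nu(\langle w,Rw\rangle)^{1/2}\le\langle a,R^{-1}a\rangle^{1/2}(\mathrm{Var}\,\ell)^{1/2}.$$
This is the covariance bound.

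*Part 2.* The covariance is at most $2I/\eta$ for every field. Hence $\log\nu(e^{\langle a,\sigma-\nu(\sigma)\rangle})\le|a|^2/\eta$, which gives the moment bounds.

*Part 3.* If $\nu(f)=1$, the entropy inequality gives $\langle a,\mathrm{Cov}(f,\sigma)\rangle\le\mathrm{Ent}f+|a|^2/\eta$. Optimizing over $a$ proves the first claim.

For the second claim, let $\Sigma=(M+BI)^{1/2}$, so that $\|\Sigma\|^2\le2B$. Let $\nu_s$ be the conditional law of $\sigma\sim\nu$ given $s\Sigma\sigma+\xi_s$, where $\xi$ is an independent Brownian motion. This is an Ising measure with the $(B,\eta)$-admissible interaction $(1-s)M$ and a random field. The martingale $\nu_s(f)$ has quadratic variation rate $|\Sigma\,\mathrm{Cov}_{\nu_s}(f,\sigma)|^2$. Itô's formula and the first claim give
$$\frac d{ds}\mathbb E\,\mathrm{Ent}_{\nu_s}f=-\frac12\mathbb E\frac{|\Sigma\,\mathrm{Cov}_{\nu_s}(f,\sigma)|^2}{\nu_s(f)}\ge-\frac{4B}\eta\mathbb E\,\mathrm{Ent}_{\nu_s}f.$$
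Finally, $\nu_1$ is a product measure, so $\mathbb E\,\mathrm{Ent}_{\nu_1}f\le\mathbb E\,\mathcal I_{\nu_1}(f)\le\mathcal I_\nu(f)$. ◀

### 10.2 Proof of Lemma 5

For $s\in[0,1]$, let $\nu=\nu_{sM,0}$ and $\eta_s=1-s+s\eta$. The matrix $sM$ is $(B,\eta_s)$-admissible. Put
$$R=(I-sM)^{-1}M=M+sM(I-sM)^{-1}M,$$
so that $|R_{ij}|\le C/(n\eta_s)$. Write $\bar\sigma_i=s(M\sigma)_i+e_i$. Lemma 4.2 gives
$$\nu(\bar\sigma_i^2)\le\frac C{n\eta_s},\qquad\|e_i\|_2\le\frac Cn+\frac C{(n\eta_s)^{3/2}},\qquad\|(R\sigma)_i\|_2\le\frac C{n^{1/2}\eta_s^{3/2}}.$$
By (2), $\nu(\langle\sigma-\bar\sigma,R\sigma\rangle)=\sum_iR_{ii}\nu(v_i)$. The left side equals $\nu(\langle\sigma,M\sigma\rangle)-\nu(\langle e,R\sigma\rangle)$. Therefore
$$2\frac d{ds}\log Z(sM)=\nu(\langle\sigma,M\sigma\rangle)=\operatorname{tr}R+O\big(n^{-1/2}\eta_s^{-3/2}+n^{-1}\eta_s^{-3}\big).$$
We have $\operatorname{tr}R=-\frac d{ds}\log\det(I-sM)$. The error integrates to $O((n\eta)^{-1/2}+(n\eta^2)^{-1})$, which tends to zero. ◀

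### 10.3 Proof of Lemma 6

*Part 1.* We have $\nabla^2V=I-\Phi^{\mathsf T}\mathrm{Cov}_{\mu_y}(\sigma)\Phi/n$. Since $K\Phi=0$, Lemma 4.1 bounds the subtracted matrix by $\lambda(1-C_0/n)^{-1}I$.

For the other parts we use two facts. First, $|Ku|_\infty\le B|u|/\sqrt n$ for all $u$. Second, the map $\Theta(m)=\operatorname{artanh}m-Km$ satisfies $|\Theta(m)-\Theta(m')|\ge\gamma|m-m'|$. Write $m=m(x)$ and $g=Km+\Phi x$, so that $m=\tanh g$ and $\Theta(m)=\Phi x$.

*Part 3.* The two facts give $|m|\le C\sqrt n|x|$ and $|g|_\infty\le C|x|$. Since $(I-K)(m-\Phi x)=\tanh g-g$, we get $|m-\Phi x|\le C\sqrt n|x|^3$. Hence
$$|Km|_\infty=|K(m-\Phi x)|_\infty\le C|x|^3.\tag{20}$$
Now expand $\tanh g$ in $\nabla U=x-\Phi^{\mathsf T}\tanh(g)/n$. Use (20) and the identity $\Phi^{\mathsf T}g/n=(\lambda_ax_a)_{a\le k}$.

*Part 2.* Let $\bar m=\mu_{\sqrt nx}(\sigma)$ and $m'=\tanh(K\bar m+\Phi x)$. The number $\bar m_i$ is the mean of $\tanh((K\sigma)_i-K_{ii}\sigma_i+(\Phi x)_i)$. By Lemma 4, $(K\sigma)_i$ has variance $O(1/n)$. A second-order Taylor expansion therefore gives $|\bar m-m'|_\infty\le C/n$.

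Next, $\Theta(m')-\Theta(m)=K(\bar m-m')$ has norm $O(n^{-1/2})$. So $|\bar m-m|\le Cn^{-1/2}$. Both claims now follow from $\nabla V(\sqrt nx)=\sqrt nx-\Phi^{\mathsf T}\bar m/\sqrt n$ and (20). ◀

### 10.4 Proof of Lemma 7

For $x>0$, write $U'(x)=x(1-r(x))$, where $r(x)=\Phi^{\mathsf T}m(x)/(nx)$. Then $r(x)\le\sqrt\lambda/x$, and Lemma 6.3 gives $r(x)=\lambda+O(x^2)$ for bounded $x$. We first show that
$$-r'(x)\ge cx\qquad\text{for }0<x\le x_0:=2\sqrt\lambda.\tag{21}$$

With $g$ as in Section 10.3, let
$$M_0=\operatorname{diag}(g\coth g)-K,\qquad M_1=\operatorname{diag}(\cosh^2g)-K.$$
Then $M_0m=x\Phi$ and $M_1\frac{dm}{dx}=\Phi$. Moreover $M_0\succeq\gamma I$, and $\Delta=M_1-M_0$ is diagonal with $\Delta_{ii}\ge\frac23g_i^2$. For $x\le x_0$, all these matrices have bounded norm. We compute
$$-xr'(x)=\frac1n\Phi^{\mathsf T}(M_0^{-1}-M_1^{-1})\Phi=\frac{\langle m,(\Delta-\Delta M_1^{-1}\Delta)m\rangle}{nx^2}.$$
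Since $M_1\succeq\gamma I+\Delta$, the matrix in the numerator is at least $\gamma\Delta(\gamma I+\Delta)^{-1}\succeq c\Delta$. So the numerator is at least $c\sum_im_i^4\ge c|m|^4/n$. Finally, $M_0m=x\Phi$ gives $|m|\ge cx\sqrt n$. This proves (21).

It follows that $r=1$ at a unique point $x_*>0$, and that $x_*\asymp\sqrt\delta$. Moreover $|1-r(x)|\ge c|x^2-x_*^2|$ for $x\le x_0$, and $1-r(x)\ge\frac12$ for $x\ge x_0$. Put $y_*=\sqrt nx_*$. By Lemma 6.2, for $u\ge0$,
$$\operatorname{sgn}(u-y_*)V'(u)\ge c\delta\min(u,|u-y_*|)-Cn^{-1/2}.$$
Integrating between $y$ and $z$ gives $V(z)-V(y)\ge c\delta(z-y)^2-Cn^{-1/2}|z-y|$. Since $n\delta\ge1$, the lemma follows. ◀
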